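# Programming the Price of Delay: Winning Probabilities in Safety Games under Delayed Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a safety game under delayed control, sure winning no longer depends on the delay once the delay is exponential. We show that nothing comparable holds for the winning probability of a controller who randomizes and remembers her own actions. Let $(x_k)$ be a non-increasing sequence of rationals in $(0,1)$ that has a positive limit and is computable by a counter machine in time $O(k)$. We construct a single finite safety game, without chance moves, whose value under delay $2k$ lies between $x_k$ and $x_k+2^{-k}$ for all large $k$. It follows that winning with probability at least $\theta$ under every delay is undecidable for each rational $0<\theta<1$. We also determine where the exponential bound ends. For the threshold $1-2^{-2^n}$ it holds in games of size $n$, while no computable bound exists in games of size $Cn$, for an absolute constant $C$.

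## 1 Introduction

Reactive synthesis treats a controller and its environment as opponents in a game of infinite duration. If observations reach the controller late, then she has to act without knowing the current state. A designer would like to know what each additional unit of delay costs, and from which point on further delay is harmless. We study these questions for controllers that may randomize and may fail with some probability.

**Games under Delayed Control.** Chen et al. [4] introduced these games for safety conditions. They conjectured that some exponential delay is *decisive*: a controller who wins under it wins under every delay. Fränzle, Winter, and Zimmermann [7] proved this by relating the games to the delay games of Hosch and Landweber [10] and applying bounds of Klein and Zimmermann [11]. They also showed that winning under every delay is PSpace-complete.

These results concern sure winning, and it is observed in [7] that randomization destroys the correspondence with delay games. The journal version [8] adds that every rational in $[0,1]$ is the optimal winning probability of some $\omega$-regular game. This leaves open how the probability can vary with the delay in one game, and whether decisive delays can be bounded for probability thresholds. Undecidability is known for *timed* games under delayed control [12], where unboundedly many actions can be pending.

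**Probabilistic Verification of Computations.** Freivalds [9] showed how a probabilistic finite automaton can compare two counts by means of rare events. Condon and Lipton [5] used this to check runs of counter machines. Their construction underlies the inapproximability of reachability values in partially observable Markov decision processes [13].

We use Freivalds' test too, but it does not suffice for safety conditions. A controller who only has to stay safe is content if the rare events never happen. Indeed, safety values of partially observable Markov decision processes *can* be approximated: finite horizons give upper bounds, and finite-memory strategies are nearly optimal by a theorem of Chatterjee, Saona, and Ziliotto [3]. A second obstacle is that a delayed controller eventually sees every coin toss of a test.

**Our Contributions.** We show that the winning probability, as a function of the delay, can be prescribed up to an exponentially small error. Let $(x_k)$ be a non-increasing sequence of rationals, bounded away from $0$ and $1$ and computable by a counter machine in time $O(k)$. We construct a safety game $\mathcal G$ whose value satisfies
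$$x_k\le \mathrm{val}_{2k}(\mathcal G)\le x_k+2^{-k}$$
for all large $k$ (Theorem 1). For example, one game loses about $1/k$ of value when the delay reaches $2k$ for a perfect square $k$, and only an exponentially small amount at all other large $k$.

Two mechanisms drive the construction. A chain of tests lets environment force controller to write ever longer computations, although her objective is only safety. She can stop the chain at the computation of $x_n$, but only by demonstrating that her delay is at most $2n$. In this way a fixed game measures the delay under which it is played.

As consequences, winning with a given rational probability in $(0,1)$ under every delay is $\Pi^0_1$-complete (Theorem 2), and the value of a fixed game need not converge at any computable rate (Theorem 3). Finally, the exponential decisive delay of [7] tolerates a doubly-exponentially small probability of failure, but becomes uncomputable when the constant in the top exponent is changed (Theorem 4). Throughout, a randomizing controller remembers her own actions (see Remark 1).

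## 2 Preliminaries

We write $w\sqsubseteq\xi$ if the non-empty finite word $w$ is a prefix of $\xi$.

### 2.1 Games under Delayed Control

A *safety game* $\mathcal G$ has a finite set $S$ of states, divided between controller (she) and environment (he), and finite action sets $\Sigma_c$ and $\Sigma_e$. It has an initial state belonging to controller, a deterministic transition function that alternates between the players, and a set of unsafe states. Its size is $|\mathcal G|=|S|+|\Sigma_c|+|\Sigma_e|$.

In round $t=0,1,2,\dots$, controller picks $a_t\in\Sigma_c$ and then environment picks $b_t\in\Sigma_e$. Controller wins if no unsafe state is visited. A pure strategy for controller *under delay* $2k$ determines $a_t$ from $b_0,\dots,b_{t-k-1}$. A pure strategy for environment determines $b_t$ from $a_0,\dots,a_t$. These are the strategies of [7], written in terms of actions.

A *mixed strategy* is a Borel probability distribution over pure strategies. The *value* under an even delay $\delta$ is
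$$\mathrm{val}_\delta(\mathcal G)=\sup_\mu\inf_\tau\ \Pr\nolimits_{\mu,\tau}[\text{controller wins}],$$
where $\mu$ ranges over her mixed strategies under delay $\delta$ and $\tau$ over his strategies. It makes no difference whether $\tau$ is pure or mixed. The value is non-increasing in $\delta$.

**Remark 1.** In [7, Section 5], every action after an initial block is drawn from a distribution that depends on the delayed play prefix only. Read literally, this hides controller's own pending random choices from her. We use mixed strategies in the usual game-theoretic sense, so only the opponent's actions are delayed. Our strategy for controller makes use of this.

**Lemma 1.** *The supremum defining $\mathrm{val}_\delta(\mathcal G)$ is attained. Furthermore, $\mathrm{val}_\delta(\mathcal G)=\inf_m v_{\delta,m}$ for rationals $v_{\delta,m}$ computable from $\mathcal G$, $\delta$, and $m$.*

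*Proof.* Let $v_{\delta,m}$ be the value of the finite matrix game in which controller has to stay safe for $m$ rounds, and let $v=\inf_m v_{\delta,m}$. Clearly, $\mathrm{val}_\delta(\mathcal G)\le v$.

Her pure strategies form a compact metrizable space, so her mixed strategies are compact in the weak topology. Those that guarantee $v$ for $m$ rounds form a non-empty closed set, and these sets decrease with $m$. A strategy in their intersection guarantees $v$ in $\mathcal G$. ∎

### 2.2 Counter Machines

A counter machine [6] is a deterministic finite program with finitely many counters over $\mathbb N$. In one step it increments a counter, tests a counter and decrements it if it is positive, prints a symbol, or halts.

A sequence $(x_n)_{n\ge0}$ of rationals is *linear-time* if some counter machine, started with $n$ in its first counter and $0$ in the others, halts within $C_0(n+1)$ steps and prints natural numbers $a,b$ with $x_n=a/(a+b)$. The two numbers are printed in binary as a sequence of pairs of bits, least significant first. Such a sequence is specified by the machine and the constant $C_0$.

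**Lemma 2.**

1. *If a Turing machine computes such numbers $a,b$ from the binary expansion of $n$ in polynomial time and, simultaneously, linear space, then $(x_n)$ is linear-time.*
2. *For every computable sequence $(y_j)$ of rationals in $[0,1]$ there is a non-decreasing unbounded function $j$ such that $(y_{j(n)})_n$ is linear-time.*

*Proof.* 1. Repeated halving yields the bits of $n$ and their number $L$ in $O(n)$ steps. Represent the tape by two stacks of $O(L)$ bits. Cut these into a constant number of pieces of at most $L/2+1$ bits, and store each piece and its length in counters. One step of the Turing machine then costs $O(\sqrt n)$ steps, so the total is $O(n+\sqrt n\,L^{O(1)})=O(n)$.

2. Take a counter machine that computes $y_1,y_2,\dots$ and signals whenever two designated counters hold the next pair $a,b$. On input $n$, simulate $n$ steps and count the number $j(n)$ of signals. If there is none, output $y_0$. Otherwise, repeat the simulation up to the last signal and print $a,b\le n$ by repeated halving. ∎

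**Example 1.** The sequence $\frac14+\frac1{2+f(n)}$ is linear-time for $f(n)=n$, for $f(n)=\lfloor\sqrt n\rfloor$, and for $f(n)=\log^* n$. The second choice gives the example from the introduction.

### 2.3 Weighted Automata

A weighted automaton is a nondeterministic finite automaton whose transitions carry *non-negative* rational weights. It maps a non-empty word to the sum, over all accepting runs, of the product of the weights along the run. We call such a function *weighted*. Weighted functions are effectively closed under sums and pointwise products, and they include the characteristic functions of regular languages.

## 3 From Sequences to Games under Delayed Control

Fix a rational $\varepsilon\in(0,\frac12]$ and a non-increasing linear-time sequence $(x_n)$ in $[\varepsilon,1-\varepsilon]$. Let $R=1/\varepsilon$ and $B=2R^2$. We first encode computations of $x_n$ as words and then build a game in which these words are tested.

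### 3.1 Records

Given an alphabet $\Gamma$, a *record* is a word
$$w=\#\,u\,\ddagger\,\square^m\,e\qquad\text{with } u\in\Gamma^+,\ m\ge0,\ e\in\{\circ,\bullet\}.$$
It is *open* if $e=\circ$ and *closing* if $e=\bullet$. Its length is $|u|+m+3$, and its *index* is $|u|+2m+3$. The function $\Phi$ in the next lemma is Freivalds' test, written as a weighted automaton.

**Lemma 3.** *There are an alphabet $\Gamma$, a set of* valid *pairs $(u,m)$, weighted functions $P,Q$ on $\Gamma^+$, and a weighted function $\Phi$ on records, all effectively constructible, with the following properties. Here, a record is called valid if its pair is, and $s(u)=P(u)+Q(u)$.*

1. *For all $\ell\ge1$ and $r\in\{0,1,2\}$ there is a valid pair with $|u|=\ell$ and $m=\ell+r$. Every valid pair satisfies $|u|\le m\le|u|+2$, and each $u$ belongs to at most one valid pair.*
2. *Every $u$ satisfies $s(u)\ge1$ and $\varepsilon\le P(u)/s(u)\le1-\varepsilon$. For a valid record of index $n$, we have $P(u)/s(u)=x_n$.*
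3. *We have $\Phi(w)=1$ for valid records and $\Phi(w)\ge R^2$ for all other records.*

*Proof.* We turn the machine for $(x_n)$ into a nondeterministic program over *integer* counters, initially zero, whose only tests are assertions that a counter is zero. The program guesses $r\in\{0,1,2\}$, loads a guessed input $n$ by $n$ designated increments, and then simulates the machine, guessing the outcome of each test.

Each original counter is represented as the sum of an *inbox* and an *outbox*. Increments are applied to the inbox and decrements to the outbox. The zero branch of a test asserts that both are zero. At any time, the program may assert that the outbox is zero and exchange the two roles. When the machine halts, the program decrements each represented counter a guessed number of times and asserts that all counters are zero. Afterwards, it may idle in its final state.

A *trace* is a sequence of transitions from the initial to the final state, and it is *correct* if all its assertions hold. In a correct trace, an inbox starts at zero and only grows, while an outbox only shrinks until it is next asserted to be zero. So neither is ever negative, and all tests are guessed correctly. Hence, a correct trace that loads $n$ prints the output for $n$. Conversely, exchanging roles exactly when a decrement is due and the outbox is empty yields a correct trace for any given $n$ and $r$. Its length is at most $C_1(n+1)$ for a computable integer $C_1$.

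Let $\Gamma$ consist of all blocks of $11C_1$ transitions. Declare $(u,m)$ valid if $u$ spells a correct trace whose guesses $n$ and $r$ satisfy
$$n-|u|-2m-3=0\qquad\text{and}\qquad m-|u|-r=0.\tag{1}$$
For $|u|=\ell\ge1$, these equations give $n+1=3\ell+2r+4\le11\ell$. Thus, a correct trace fits into $\ell$ blocks, and Item 1 follows.

Let $a(u)$ and $b(u)$ be the numbers printed by the transitions in $u$. Both are weighted functions: a run selects one printed bit that equals $1$ and collects a factor $2$ for every earlier bit. The set of $u$ with $a+b\ge1$ and $\varepsilon(a+b)\le a\le(1-\varepsilon)(a+b)$ is regular, as it is defined by linear inequalities between binary numbers that are read synchronously. Put $(P,Q)=(a,b)$ on this set and $P=Q=1$ elsewhere. This yields Item 2.

The traces form a regular set. If $u$ does not spell a trace, put $\Phi(w)=R^2$. Otherwise, put
$$\Phi(w)=\prod_{\Delta}\frac{B^{\Delta}+B^{-\Delta}}2 .$$
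The product has one factor for each assertion, where $\Delta$ is the net change of the asserted counter since its previous assertion, or since the start. It has two more factors for the left-hand sides of (1). The record is valid if and only if every $\Delta$ is zero. Each factor is at least $1$, and it is at least $B/2=R^2$ if $\Delta\ne0$.

To compute $\Phi$, an automaton guesses a sign for each factor, with weight $\frac12$, and multiplies by $B^{\pm1}$ for each unit contributed to $\Delta$. It stores one sign per counter and two for (1). This proves Item 3. ∎

The inequality $|u|\le m$ implies that a valid record $w$ of index $n$ satisfies
$$|w|\le \tfrac23n+1.\tag{2}$$

### 3.2 Tests

Controller will play letters from
$$A=\bigl(\Gamma\cup\{\triangleright,\downarrow,\#,\ddagger,\square,\circ,\bullet\}\bigr)\times\{-,0,1\}.$$
The first component of a letter is its *symbol*. A second component $0$ or $1$ is an *echo*. A word of symbols stands for any word over $A$ with these symbols. An *echo word* is a word in $A^+$ in which the last letter, and no other, carries an echo.

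A *test* is a pair of weighted functions on $A^+$, a *fine* $f$ and a *reward* $g$. We use the eight tests below, with constants $\kappa$ and $c$ to be fixed shortly. In the table, $w=\#u\ddagger\square^me$ ranges over records and $v$ over echo words. All values that are not listed are zero.

| Test | Fine | Reward |
|---|---|---|
| $\mathsf{start}$ | $\varepsilon c^7/512$ on every one-letter word | $1$ on $\triangleright w$ |
| $\mathsf{more}$ | $\varepsilon c^3/16$ on open $w$ | $1$ on ${\downarrow}w$ |
| $\mathsf{long}$ | $\kappa^{\lvert w\rvert}$ on ${\downarrow}w$ | $(Rc^3\kappa^2/16)\,\kappa^{\lvert w\rvert}$ on $w$ |
| $\mathsf{pay}_\circ$ | $Q(u)\Phi(w)$ on open $w$ | $P(u)$ on open $w$ |
| $\mathsf{pay}_\bullet$ | $Q(u)\Phi(w)$ on closing $w$ | $P(u)$ on closing $w$ |
| $\mathsf{timer}$ | $\frac\varepsilon2c^{m+1}$ on $\ddagger\square^m\bullet$, and $\frac\varepsilon2B^{m+1-\lvert v\rvert}$ on $\ddagger\square^m{\bullet}\,v$ | $1$ on $\ddagger\square^m{\bullet}\,v$ |
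| $\mathsf{key}_i$ for $i=0,1$ | $1$ on $wv$, if $w$ is closing and the echo of $v$ is not $i$ | none |

Intuitively, $\mathsf{start}$ makes controller produce records again and again. If she produces open records after $\triangleright{\downarrow}^D$, then $\mathsf{more}$ makes her produce records after $\triangleright{\downarrow}^{D+1}$ as well, and $\mathsf{long}$ makes these longer. The two $\mathsf{pay}$ tests turn a valid record of index $n$ into a bet at odds $x_n:1-x_n$.

A closing record ends this chain. However, $\mathsf{timer}$ then demands an echo exactly $n$ steps after the symbol $\#$, and the $\mathsf{key}$ tests demand that this echo repeats a bit chosen by environment when $\#$ was played.

Represent each test by one weighted automaton. It has an initial state without incoming transitions and two final states $\bot,\top$ without outgoing transitions. The runs ending in $\bot$ compute $f$, and those ending in $\top$ compute $g$. Only the automata for the $\mathsf{key}$ tests distinguish the echo $0$ from the echo $1$.

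Let $M\ge|\Gamma|$ be an integer that bounds the total weight leaving any state on any letter. The constants $\kappa$ and $c$ will enter only through factors of at most $1$, so we can choose $M$ first, with these factors replaced by $1$. Now, define
$$\kappa=(4MR^4)^{-8}\qquad\text{and}\qquad c=\kappa^{25}.$$
In particular, $cM\le\kappa M\le\frac12$ and $c\le\varepsilon^3/16$.

To *run* a test, take each transition with probability $c$ times its weight, and abandon the test with the remaining probability. On a fixed input $\xi\in A^\omega$, the test ends in $\bot$ and in $\top$ with the respective probabilities
$$f[\xi]=\sum_{z\sqsubseteq\xi}c^{|z|}f(z)\qquad\text{and}\qquad g[\xi]=\sum_{z\sqsubseteq\xi}c^{|z|}g(z).$$
It is still running after $k$ letters with probability at most $(cM)^k$.

It remains to implement this without chance moves. We use a jointly controlled lottery [1] (see also [2]).

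**Transformation 1.** The *modes* are $\mathsf{idle}$, the absorbing modes $\bot$ and $\top$, and the non-final states of the test automata. A *command* is $\mathsf{wait}$ or the name of a test. A mode, a command, and a letter determine a distribution over modes as follows.

- In mode $\mathsf{idle}$, the command $\mathsf{wait}$ leaves the mode unchanged. Any other command *launches* the named test, which reads the current letter as its first letter.
- While a test is running, commands are ignored and the test reads the current letter.
- Abandoning a test leads to $\mathsf{idle}$.

Let $K$ be a common denominator of all these probabilities. Choose a function $\mathrm{next}$ such that $\mathrm{next}(q,o,a,r)$, for uniform $r\in\mathbb Z_K$, has the distribution determined by mode $q$, command $o$, and letter $a$.

In the game $\mathcal G$, an action of controller is a pair $(a,i)$ of a letter and a *share* $i\in\mathbb Z_K$. An action of environment is a pair $(o,j)$ of a command and a share. His states are the modes, and her states are the triples $(q,o,j)$ and an initial state. Every action leads from the initial state to $\mathsf{idle}$, and the other transitions are
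$$q\xrightarrow{(o,j)}(q,o,j)\xrightarrow{(a,i)}\mathrm{next}(q,o,a,i+j).$$
The only unsafe state is $\bot$.

We ignore $a_0$ and call the pair $(b_{t-1},a_t)$ *step* $t$. Under delay $2k$, her action in step $t$ depends only on his actions in steps up to $t-k$. So, the first $k$ letters read by a test cannot depend on its launch, but the next letter can.

## 4 Results

The game $\mathcal G$ does not depend on the delay. Nevertheless, its value follows the given sequence.

**Theorem 1.** *Given a rational $\varepsilon\in(0,\frac12]$ and a non-increasing linear-time sequence $(x_n)$ in $[\varepsilon,1-\varepsilon]$, one can compute a safety game $\mathcal G$ and a number $k_0$ such that*

1. *$\mathrm{val}_{2k}(\mathcal G)\ge x_k$ for all $k\ge8$, and*
2. *$\mathrm{val}_{2k}(\mathcal G)\le x_k+2^{-k}$ for all $k\ge k_0$.*

We prove the two items for the game of Transformation 1 in Sections 4.1 and 4.2.

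### 4.1 Controller's View

**Lemma 4.** *For $k\ge8$, controller wins $\mathcal G$ under delay $2k$ with probability at least $x_k$.*

*Proof.* Write $k=3\ell+2r+3$ with $\ell\ge1$ and $r\in\{0,1,2\}$. For $0\le D<\ell$, choose a valid record $w_D$ with $|u|=D+1$ and $m=D+1+r$. Let $w_{\ell-1}$ be closing and let the others be open. Then $|w_0|\le7$ and $|w_{D+1}|=|w_D|+2$. The record $w_{\ell-1}$ has index $k$, and the others have smaller indices.

Controller picks her shares uniformly and independently. She picks her symbols by the following independent process, which starts with $\triangleright$ and depends on the symbols played since the last $\triangleright$.

- After $\triangleright{\downarrow}^D$, she plays $\#$ with probability $\frac14$. If $D<\ell-1$, she plays $\downarrow$ with probability $\frac14$. With the remaining probability she plays $\triangleright$.
- After $\triangleright{\downarrow}^D$ followed by a non-empty proper prefix of $w_D$, she plays the next symbol of $w_D$ or $\triangleright$, each with probability $\frac12$.
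- After a complete record, she plays $\triangleright$.

Whenever she completes the closing record $\#u\ddagger\square^m\bullet$, she plays an echo exactly $m+1$ steps later. She plays no other echoes. Since the record is longer than $m+1$, the first echo after a completed closing record is the one that belongs to it.

This echo comes $|u|+2m+3=k$ steps after the record's symbol $\#$, so she knows environment's command in the step of that symbol. She echoes $i$ if the command was $\mathsf{key}_i$, and $0$ if it was no $\mathsf{key}$ command. Consequently, a $\mathsf{key}$ test never ends in $\bot$.

Fix a pure strategy for environment. The sums of the shares are uniform, mutually independent, and independent of her symbols and echo positions. Condition on a history at which a test other than $\mathsf{key}_0,\mathsf{key}_1$ is launched, and let $\xi$ be the sequence of her letters from then on. The test ends in $\bot$ with probability $\mathbb Ef[\xi]$ and in $\top$ with probability $\mathbb Eg[\xi]$. With $\rho_k=(1-x_k)/x_k\ge\varepsilon$, we claim that
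$$\mathbb Ef[\xi]\le\rho_k\,\mathbb Eg[\xi].\tag{3}$$

After $\triangleright{\downarrow}^D$, the record $w_D$ follows with probability $\pi_D=2^{-|w_D|-1}$. If $D<\ell-1$, then ${\downarrow}w_{D+1}$ follows with probability $\pi_D/16$. We go through the tests.

- For $\mathsf{start}$, we have $\mathbb Ef[\xi]=\varepsilon c^8/512$ and $\mathbb Eg[\xi]\ge\frac12\pi_0c^{|w_0|+1}\ge c^8/512$.
- The fines of $\mathsf{more}$ and $\mathsf{long}$ vanish unless the launch comes right after $\triangleright{\downarrow}^D$ with $D<\ell-1$. In that case, let $X=\pi_Dc^{|w_D|+3}/16$. The expected fine and reward of $\mathsf{more}$ are $\varepsilon X$ and $X$. Those of $\mathsf{long}$ are $X\kappa^{|w_D|+2}$ and $RX\kappa^{|w_D|+2}$.
- Every record read by a $\mathsf{pay}$ test is valid and has an index $n\le k$. The ratio of its fine to its reward is $(1-x_n)/x_n\le\rho_k$.
- If the fine of $\mathsf{timer}$ is non-zero, then $\xi$ starts with $\ddagger\square^m{\bullet}\,v$ for an echo word $v$ of length $m+1$. Then $f[\xi]=\varepsilon c^{2m+3}=\varepsilon g[\xi]$.

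This proves (3). Summing over all launch histories yields $\Pr[\bot]\le\rho_k\Pr[\top]\le\rho_k(1-\Pr[\bot])$, where $\Pr[q]$ is the probability of reaching $q$. Hence, $\Pr[\bot]\le1-x_k$. ∎

### 4.2 Environment's View

Environment will repeatedly pick a test and a launch condition at random. We choose the probabilities so that the fines outweigh the rewards on *every* word, and then account for what controller can observe.

Let $\beta_0=\varepsilon c^8/1024$, and choose $k_0\ge8$ with
$$2^{k_0}\ge\frac{2R^2}{\beta_0c^4}.\tag{4}$$
Fix $k\ge k_0$ and let $y=x_k+2^{-k}$. We may assume $y<1$. Put $\rho=(1-y)/y$, so that $1+\rho\le R$.

Call a record *short* if it is valid and its index is less than $k$. In this case we also call its part $u$ short, and we write $m(u)$ for the unique $m$ such that $(u,m)$ is valid. For a short record $w$, the number $s(u)$ is the sum of the fine and the reward of a $\mathsf{pay}$ test on $w$. Thus, $s(u)\le M^{|w|}\le M^k$. Lemma 3 gives
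$$Q(u)\Phi(w)-\rho P(u)\ \ge\ \begin{cases}s(u)&\text{if $w$ is invalid,}\\ 2^{-k}&\text{if $w$ is not short,}\\ -Rs(u)&\text{in all cases.}\end{cases}\tag{5}$$
Indeed, an invalid record has $Q(u)\Phi(w)\ge Rs(u)$. For a valid record of index $n\ge k$, the left-hand side equals $s(u)(1-x_n/y)\ge2^{-k}$.

Let $h=\lceil2k/5\rceil$, and define
$$\alpha_D=\Bigl(\frac{16R^2}{c^2}\Bigr)^{D},\qquad \beta_D=\beta_0\Bigl(\frac{16\varepsilon^2}{c^2\kappa^2}\Bigr)^{D},\qquad \gamma=2^kR\alpha_h,\qquad \lambda_u=8\gamma R^2s(u)\,c^{|u|-m(u)}$$
for $0\le D\le h$ and short $u$.

A *probe* $(z,T)$ consists of a word $z$ of symbols and a test $T$. To execute it, environment waits for $|z|$ steps. If controller's symbols in these steps spell $z$, he launches $T$ in the next step. We use the following probes and weights.

| Word | Test | Weight | Range |
|---|---|---|---|
| empty | $\mathsf{start}$ | $\alpha_0=1$ | |
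| $\triangleright{\downarrow}^{D-1}$ | $\mathsf{more}$ | $\alpha_D$ | $1\le D\le h$ |
| $\triangleright{\downarrow}^{D-1}$ | $\mathsf{long}$ | $\beta_D$ | $1\le D\le h$ |
| $\triangleright{\downarrow}^{h}$ | $\mathsf{pay}_\circ$ | $\gamma$ | |
| $\triangleright{\downarrow}^{D}$ | $\mathsf{pay}_\bullet$ | $\gamma$ | $0\le D\le h$ |
| $\triangleright{\downarrow}^{D}\#u$ | $\mathsf{timer}$ | $\lambda_u$ | $0\le D\le h$, $u$ short |
| $\triangleright{\downarrow}^{D}$ | $\mathsf{key}_i$ | $(RW+1)c^{-k}$ | $0\le D\le h$, $i=0,1$ |

The probes in the first six rows are *ordinary*, and $W$ denotes their total weight.

We need two estimates. First, there are at most $(k+1)(k|\Gamma|^k+4)\le(4M)^k\le\kappa^{-k}$ ordinary probes. Each has weight at most $\kappa^{-3k}c^{-2h-2}$, since $\beta_D\le(16/\kappa^2)^kc^{-2h}$ and the other weights are at most $8R^3(32R^2M)^kc^{-2h-2}$. Using $2h+2\le4k/5+4$, $c^{1/5}=\kappa^5$, and (4), we obtain
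$$RW(cM)^k\le Rc^{-4}(\kappa M)^k\le\beta_0/2.\tag{6}$$

Second, let $w$ be short. By (2), we have $\kappa^{|w|-2h}\ge\kappa^{1-2k/15}\ge\kappa(4MR^4)^k$. Since $\beta_h=\alpha_h\beta_0\varepsilon^{4h}\kappa^{-2h}$ and $h\le k$, inequality (4) gives
$$\beta_h\,c\,\kappa^{|w|}\ \ge\ \alpha_h\beta_0c\kappa(4M)^k\ \ge\ 2R^2\alpha_h(2M)^k\ \ge\ 2\gamma Rs(u).\tag{7}$$

The *surplus* of a probe $(z,T)$ on $\xi\in A^\omega$ is zero unless $\xi=z\xi'$. In that case, it is $f[\xi']-\rho g[\xi']$ for an ordinary probe and $f^{\le k}[\xi']$ for a $\mathsf{key}$ probe. Here, $f^{\le k}$ is the sum defining $f[\cdot]$, restricted to prefixes of length at most $k$. The *contribution* of a probe is its weight times its surplus.

**Lemma 5.** *For every $\xi\in A^\omega$, the contributions of all probes sum to at least $\beta_0$.*

*Proof.* The fine of $\mathsf{start}$ always contributes $2\beta_0$. All rewards vanish unless $\xi$ starts with $\triangleright{\downarrow}^Dw$ for some $D\le h$ and some record $w=\#u\ddagger\square^me$. So, assume that it does. Both $D$ and $w$ are unique.

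The rewards of $\mathsf{start}$ and $\mathsf{more}$ contribute $-\rho\alpha_Dc^{|w|+1}$. If $D<h$ and $w$ is open, then this is covered by the fine of $\mathsf{more}$, which contributes
$$\alpha_{D+1}\frac{\varepsilon c^3}{16}c^{|w|}=R\alpha_Dc^{|w|+1}.$$
Otherwise, it leaves a *deficit* of at most $2^{-k}\gamma c^{|w|}$.

If $D\ge1$, then the fine of $\mathsf{long}$ contributes $\beta_Dc^{|w|+1}\kappa^{|w|}$. If $D<h$, then the reward of $\mathsf{long}$ contributes at least
$$-R\beta_{D+1}\frac{Rc^3\kappa^2}{16}c^{|w|}\kappa^{|w|}=-\beta_Dc^{|w|+1}\kappa^{|w|}.$$
Hence, the fine of $\mathsf{start}$ and the $\mathsf{long}$ probes together contribute at least $\beta_0$. If $D=h$, they contribute an additional *credit* of $\beta_hc^{|w|+1}\kappa^{|w|}$. We now distinguish four cases.

*Case 1: $w$ is open.* If $D<h$, then there is no deficit and no further contribution. If $D=h$, then only $\mathsf{pay}_\circ$ remains. If $w$ is not short, its contribution covers the deficit by (5). If $w$ is short, then its loss and the deficit total at most $2\gamma Rs(u)c^{|w|}$, which the credit covers by (7).

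In the remaining cases, $w$ is closing. Call $\xi$ *punctual* if $w$ is followed by an echo word of length exactly $m+1$. The only $\mathsf{timer}$ probe that can have non-zero surplus is the one with word $\triangleright{\downarrow}^D\#u$, and it exists only if $u$ is short. Its surplus is at least
$$-Rc^{2m+3}\ \text{ if $\xi$ is punctual},\qquad\qquad\tfrac\varepsilon4c^{2m+3}\ \text{ otherwise}.\tag{8}$$
To see the second bound, note that the first part of the fine yields $\frac\varepsilon2c^{2m+3}$. The reward for an early echo is covered by the second part of the fine, as $\frac\varepsilon2B=R$. A late echo costs at most $Rc^{2m+4}\le\frac\varepsilon4c^{2m+3}$. Without an echo, there is no reward.

*Case 2: $\xi$ is punctual and the index $n$ of $w$ is less than $k$.* The record and the echo word have total length $n+1\le k$. So, one of the two $\mathsf{key}$ probes with word $\triangleright{\downarrow}^D$ contributes at least $RW+1$. The ordinary probes together contribute at least $-RW$, and the sum is at least $1$.

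*Case 3: Case 2 does not apply and $w$ is short.* Then $\xi$ is not punctual and $m=m(u)$. By (8), the $\mathsf{timer}$ probe contributes at least
$$\lambda_u\tfrac\varepsilon4c^{2m+3}=2\gamma Rs(u)c^{|w|}.$$
By (5), this covers the deficit and the loss from $\mathsf{pay}_\bullet$.

*Case 4: Case 2 does not apply and $w$ is not short.* If no $\mathsf{timer}$ probe contributes a negative amount, then we are done, as $\mathsf{pay}_\bullet$ covers the deficit by (5). Otherwise, $u$ is short and $\xi$ is punctual. The index of $w$ is then at least $k$, so $m>m(u)$ and $w$ is invalid. By (8), the loss from $\mathsf{timer}$ is at most
$$\lambda_uRc^{2m+3}=8\gamma R^3s(u)\,c^{|w|}\,c^{m-m(u)}\le\tfrac12\gamma s(u)c^{|w|}.$$
By (5), $\mathsf{pay}_\bullet$ contributes at least $\gamma s(u)c^{|w|}$, which covers this loss and the deficit. ∎

Controller does not play a fixed word, because she sees each launch after $k$ steps. By then, however, the test is so unlikely to be running that this hardly helps her.

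**Lemma 6.** *For $k\ge k_0$, environment has a mixed strategy against which every strategy for controller under delay $2k$ wins with probability at most $y$.*

*Proof.* Environment picks his shares uniformly and independently, and he plays in phases. In each phase, he draws a probe with probability proportional to its weight and executes it. If he launches a test, he waits until it is over. Every phase ends almost surely, as a test continues with probability at most $cM\le\frac12$ in each step.

It suffices to consider a pure strategy for controller. Fix a history at which a phase begins in mode $\mathsf{idle}$. Let $\xi$ be the sequence of letters she would play from then on if environment issued $\mathsf{wait}$ forever. This is a function of his future shares, and it does not depend on the probe.

Suppose he draws $(z,T)$, and condition on his first $|z|$ shares in the phase. Her letters in the first $|z|$ steps are those of $\xi$, so $T$ is launched if and only if $\xi=z\xi'$ for some $\xi'$. In that case, her next $k$ letters are the first $k$ letters of $\xi'$. These letters and her shares in the same steps are fixed by the conditioning. Hence, the corresponding $k$ sums of shares are independent and uniform.

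Therefore, within $k$ letters, the test ends in $\bot$ with probability $f^{\le k}[\xi']$ and in $\top$ with probability $g^{\le k}[\xi']$. It runs longer with probability at most $(cM)^k$. Moreover, $f^{\le k}[\xi']\ge f[\xi']-(cM)^k$ and $g^{\le k}[\xi']\le g[\xi']$.

Let $p_\bot$ and $p_\top$ be the probabilities that the phase ends in $\bot$ and in $\top$. Given an ordinary probe, $p_\bot-\rho p_\top$ is at least the expected surplus on $\xi$ minus $(1+\rho)(cM)^k$. Given a $\mathsf{key}$ probe, it is at least the expected surplus, since $\top$ cannot be reached. Let $W'$ be the total weight of all probes. Averaging over the probes and applying Lemma 5 and (6) yields
$$p_\bot-\rho p_\top\ \ge\ \frac{\beta_0-RW(cM)^k}{W'}\ \ge\ \frac{\beta_0}{2W'}>0.$$

This holds for every phase, whatever the history. So, the play almost surely reaches $\bot$ or $\top$, and summing over the phases gives $\Pr[\bot]\ge\rho\Pr[\top]$. Controller thus wins with probability $\Pr[\top]\le1/(1+\rho)=y$. ∎

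Lemmas 4 and 6 prove Theorem 1.

### 4.3 Winning under Every Delay

Sure winning of a safety game under every delay is PSpace-complete [7]. This does not extend to any intermediate rational probability, not even approximately.

**Theorem 2.** *Let $\theta$ and $\varepsilon$ be rationals with $0<\varepsilon<\theta<1-\varepsilon$. The following problem is $\Pi^0_1$-complete: given a safety game, does controller win it with probability at least $\theta$ under every delay? It remains $\Pi^0_1$-hard under the promise that the value is either at least $1-\varepsilon$ under every delay or tends to $\varepsilon$.*

*Proof.* By Lemma 1, the property holds if and only if $v_{\delta,m}\ge\theta$ for all $\delta$ and $m$. So, it is in $\Pi^0_1$.

Given a counter machine, let $x_n=\varepsilon$ if it halts within $n$ steps when started with empty counters, and let $x_n=1-\varepsilon$ otherwise. This sequence is non-increasing and linear-time, so Theorem 1 yields a game for it. If the machine does not halt, then the value is at least $1-\varepsilon$ under all delays $\delta\ge16$, and by monotonicity under all delays. If the machine halts, then the value tends to $\varepsilon$. ∎

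The obstruction is present even in a single game. Recall that a real is *upper semicomputable* if it is the infimum of a computable sequence of rationals.

**Theorem 3.** *The numbers $\lim_{\delta\to\infty}\mathrm{val}_\delta(\mathcal G)$, for safety games $\mathcal G$, are exactly the upper semicomputable reals in $[0,1]$. Moreover, there is a safety game $\mathcal G$ for which no computable function $F$ satisfies*
$$\mathrm{val}_{2F(j)}(\mathcal G)-\lim_{\delta\to\infty}\mathrm{val}_\delta(\mathcal G)\le1/j\qquad\text{for all } j\ge1.$$

*Proof.* By Lemma 1, the limit equals $\inf_{\delta,m}v_{\delta,m}$, which is upper semicomputable. Conversely, trivial games have the limits $0$ and $1$. Any other upper semicomputable $x\in[0,1]$ is the limit of a computable non-increasing sequence of rationals in some interval $[\varepsilon,1-\varepsilon]$. By Lemma 2, we can take this sequence $(x_n)$ to be linear-time, and Theorem 1 yields a game with limit $x$.

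For the second claim, choose $x$ upper semicomputable but not computable. If $F$ existed, then $k=\max\{F(j),8\}$ would satisfy $x\le x_k\le\mathrm{val}_{2k}(\mathcal G)\le x+1/j$. This would make $x$ computable. ∎

## 5 Refining the Boundary: Thresholds Close to One

Sure winning has an exponential decisive delay, while fixed thresholds below one lead to undecidability. We now locate the transition. Let $\theta_n=1-2^{-2^n}$.

**Theorem 4.**

1. *Let $\mathcal G$ be a safety game of size at most $n$. If $\mathrm{val}_{2^{n+1}}(\mathcal G)\ge\theta_n$, then controller surely wins $\mathcal G$ under every delay.*
2. *There is a constant $C$ such that no computable function $F$ has the following property: for all $n$ and all safety games $\mathcal G$ of size at most $Cn$, if $\mathrm{val}_{2F(n)}(\mathcal G)\ge\theta_n$, then $\mathrm{val}_\delta(\mathcal G)\ge\theta_n$ for every delay $\delta$.*

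The first item is a quantitative form of the pumping argument for reachability delay games in [11]. For the second, we scale down the probability of losing, using the *bad pairs* of [11].

A bad $j$-pair in a word over $\{1,\dots,n\}$ consists of two occurrences of $j$ with only smaller letters between them. The longest words without any bad pair have length $2^n-1$. This follows by induction on $n$, as the largest letter can occur at most once.

**Lemma 7.** *For every safety game $\mathcal G$ and every $n\ge1$, there is a safety game $\mathcal G'$ of size $|\mathcal G|+O(n)$, with an absolute implied constant, such that*
$$1-\mathrm{val}_\delta(\mathcal G')=2^{1-2^n}\bigl(1-\mathrm{val}_\delta(\mathcal G)\bigr)\qquad\text{for all even }\delta\ge2^{n+1}.$$

*Proof.* We add the actions $\{1,\dots,n\}\times\{0,1\}$ for both players and put a prelude in front of $\mathcal G$. In round $0$, controller's action is ignored, and the number in environment's action is stored as $j$. In each later round of the prelude, she either plays a number and a bit, or she ends the prelude by playing an old action. Each bit of environment is a prediction of her next bit.

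If her numbers contain a bad $j$-pair, the play moves to an unsafe state. When she ends the prelude, the next round starts in the initial state of $\mathcal G$ if all her bits were predicted correctly, and in a safe sink otherwise. Actions that have no meaning in the current part of the game are treated as a fixed action that has one. The prelude needs $O(n)$ states, as it stores only $j$, the last prediction, and two flags. Let $p=2^{1-2^n}$.

Controller can play $2^n-1$ numbers without a bad pair, together with uniformly random bits, and then play optimally in $\mathcal G$. She then loses with probability at most $p(1-\mathrm{val}_\delta(\mathcal G))$.

Conversely, fix a mixed strategy for her, and let environment pick $j$ and his bits uniformly. Her actions in rounds $0,\dots,2^n$ are independent of his. If she does not end the prelude in these rounds, then she plays a bad pair and loses with probability at least $1/n\ge p$. Otherwise, all her bits are predicted with probability at least $p$, in which case she has lost already or enters $\mathcal G$.

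Conditioned on any prelude that leads to $\mathcal G$, her continuation is a mixed strategy for $\mathcal G$ under delay $\delta$. For every $\zeta>0$, environment can therefore continue so that she loses with conditional probability at least $1-\mathrm{val}_\delta(\mathcal G)-\zeta$. Letting $\zeta$ tend to zero proves the claim. ∎

*Proof of Theorem 4.* 1. Let $L=2^{|S|}$. Under delay $2^{n+1}$, controller's first $L$ actions do not depend on environment's actions. Suppose that every sequence of $L$ actions has a response that visits an unsafe state within $L$ rounds. Playing uniformly, environment then wins with probability at least $|\Sigma_e|^{-L}>2^{-2^n}$, contrary to the assumption.

So, some sequence $a_0\cdots a_{L-1}$ is safe against all responses. Let $X_t$ be the set of states reachable after $t$ rounds under this sequence. There are $i<j\le L$ with $X_i=X_j$. Playing $a_0\cdots a_{i-1}(a_i\cdots a_{j-1})^\omega$ wins surely and requires no observations.

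2. Choose $C$ such that the game $\mathcal G'$ of Lemma 7 has size at most $Cn$ whenever $|\mathcal G|\le n$. Suppose that $F$ has the stated property. Given a counter machine, construct $\mathcal G$ as in the proof of Theorem 2 with $\varepsilon=\frac14$. Let $n=|\mathcal G|$ and $k=\max\{F(n),2^n,8\}$. By Lemma 7, for $\delta\ge2^{n+1}$,
$$\mathrm{val}_\delta(\mathcal G')\ge\theta_n\quad\text{if and only if}\quad\mathrm{val}_\delta(\mathcal G)\ge\tfrac12.$$

Assume that the machine does not halt within $k$ steps. Then $\mathrm{val}_{2k}(\mathcal G)\ge\frac34$ by Theorem 1. Hence, $\mathcal G'$ meets the threshold $\theta_n$ under delay $2k$, and so under delay $2F(n)$, and so under every delay. The value of $\mathcal G$ therefore does not tend to $\frac14$, which means that the machine never halts. Simulating $k$ steps would thus decide the halting problem, a contradiction. ∎

## 6 Conclusion

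For sure winning, the effect of delay on a safety game is described by a single cut-off, which is at most exponential if it is finite [7]. We have shown that the winning probability of a controller who remembers her actions is far less constrained. Up to an error of $2^{-k}$, it can eventually follow any non-increasing linear-time sequence that is bounded away from $0$ and $1$. As a result, neither the decidability nor the exponential bound of [7] extends to constant probability thresholds. The bound survives doubly-exponentially small failure probabilities, and this is optimal up to the constant in the top exponent. Since safety conditions can be expressed by parity automata and in LTL, the negative results apply to these conditions as well.

Our construction does not cover sequences that tend to zero, or controllers who forget their pending actions. It also leaves open whether the error term in Theorem 1 can be removed, and whether the value of a safety game under one fixed delay can always be approximated.
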